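\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{A Critical Dimension for Inverse-Inverse Reinforcement Learning.
How Many Probes Does It Take to Unmask a Strategy?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In inverse-inverse reinforcement learning (I-IRL), as proposed by Pattanayak, Krishnamurthy and Berry, an agent conceals its budget function by secretly changing the budget threshold before each response. {\em How much does this slow down an adversary who expects it?} For convex homogeneous budgets on $m$ resources, we show that the answer has a critical dimension, $m=3$. There are four results. First, the minimax ambiguity left after $K$ probes equals the value of a shortest-path design problem on the sphere, which we solve exactly for $m=2$. Second, we find the order of the ambiguity for every $m$ and every amount of budget violation. Masking multiplies it by up to $K$ for $m=2$, by up to $\log^2K$ for $m=3$, and only by a constant for $m\ge4$. Third, this constant tends to $1$ as $m$ grows. Fourth, against randomized probes the three factors for the estimation error are $\sqrt K$, $(\log\log K)^2$ and a constant. All rates have matching upper and lower bounds. A beam allocation radar serves as an example.
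\end{abstract}

\section{Introduction}
A decision maker allocates $m$ resources under a private budget constraint $g(\beta)\le1$. An adversary presents utility functions $u_1,\dots,u_K$, records the allocations that maximize them, and uses inverse reinforcement learning (IRL) to infer $g$, the decision maker's strategy. The I-IRL scheme of \cite{PKB22} defends against this attack. At time $k$ the decision maker maximizes $u_k$ subject to $g(\beta)\le\gamma_k$, where the threshold $\gamma_k$ is secret, and it pays for the total squared violation of its nominal threshold. We call any defense of this form {\em threshold masking}.

In \cite{PKB22}, success is measured by the margin with which $g$ passes a revealed preference test. That leaves open how much of $g$ remains unknown. A naive response gives the adversary a point of the budget frontier and a supporting hyperplane there. A masked response still gives the direction of the hyperplane, but not the level set to which it belongs. {\em How many more probes does the best adversary need when these levels are hidden?}

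{\em Outline and Main Results.}
Sec.\,\ref{sec:background} sets up the model and reduces the adversary's problem exactly to placing $K$ points on a sphere (Theorem~\ref{th:exact}). Sec.\,\ref{sec:main} contains the main result, Theorem~\ref{th:main}, which gives the full trade-off between probes, violation and ambiguity. It also bounds the benefit of masking in high dimension (Theorem~\ref{th:high}) and treats randomized adversaries (Theorem~\ref{th:random}). When the violation is unrestricted, the minimax errors have the following orders.
\begin{center}\footnotesize
\begin{tabular}{c|c|c|c}
 & no & masking, & masking,\\
 & masking & deterministic IRL & randomized IRL\\ \hline
$m=2$ & $K^{-2}$ & $K^{-1}$ & $K^{-3/2}$\\
$m=3$ & $K^{-1}$ & $K^{-1}\log^2K$ & $K^{-1}(\log\log K)^2$\\
$m\ge4$ & $K^{-\frac2{m-1}}$ & $K^{-\frac2{m-1}}$ & $K^{-\frac2{m-1}}$
\end{tabular}
\end{center}
Sec.\,\ref{sec:example} applies the results to a radar. The theorems are proved in the appendix.

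\noindent{\bf Related Work.}
Threshold masking is due to \cite{PKB22}, and margin-based masking is developed further in \cite{PKB23}. Neither paper gives minimax reconstruction rates. For a {\em given} dataset, the homothetic version of Afriat's theorem \cite{Afr67} and the resulting bounds are classical \cite{Die73,Var83,Kno93}. We borrow their shortest-path construction. Chaining such bounds along a tree is familiar from index number theory \cite{Hil99}. Our concern is the best {\em choice} of dataset. Work on learning from revealed preference treats sampled data, queries for parametric classes, and convergence of estimated preferences \cite{BV06,BDMUV14,CEL21}.

The unmasked exponent $2/(m-1)$ is that of polytope approximation \cite{Dud74,BI75}. Optimal recovery of convex functions from their values was studied recently in \cite{BCD26}; values are exactly what masking removes. The two masked exponents for $m=2$ are those of quadrature for monotone functions \cite{Kie57,Nov92}. To our knowledge, the exact minimax formula, the masked rates for $m\ge3$, the dependence on the violation, and Theorem~\ref{th:high} are new.

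Several tools come from elsewhere. Indexing a frontier by budget shares is Lozanovskii's factorization \cite{Loz69}, also used in \cite{OS94}. Our decoy budgets are finite analogues of Whitney's function that is not constant on a connected set of critical points \cite{Whi35}. The logarithm at $m=3$ comes from branched transport at its critical exponent. There, hierarchical networks give logarithmic upper bounds \cite{Ald08}, and the logarithmic lower bound is due to Bethuel \cite{Bet20}; we include a short proof of the planar form we need. The randomized lower bounds use Bakhvalov's averaging method \cite{Bak59}.

\section{Background. Threshold Masking and Adversarial IRL}\label{sec:background}
Throughout, $m\ge2$, $d=m-1$, $|\cdot|$ is the Euclidean norm, and $\Sp=\{s\in\R^m_+:|s|=1\}$. We write $y\gg x$ for strict inequality in every coordinate. Constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $m$.

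\subsection{Ambiguity of a Masked Strategy}
\begin{definition}
A {\em budget} is a convex nondecreasing function $g:\R^m_+\to\R_+$ that is homogeneous of degree one and positive away from $0$. The set of budgets is $\G$. A {\em probe} is a continuous quasi-concave $u:\R^m_+\to\R$ with $u(y)>u(x)$ whenever $y\gg x$. A point $\beta\ne0$ is {\em $g$-optimal} for $u$ if it maximizes $u$ on $\{g\le g(\beta)\}$.
\end{definition}

The class $\G$ contains linear budgets, $\ell_p$ budgets, and maxima of these. No smoothness is assumed. The constraint is always active, so the possible responses at threshold $\gamma$ are the $g$-optimal points with $g(\beta)=\gamma$. The {\em naive} response uses $\gamma=1$. We compare budgets up to scale:
\[
\Delta(g,h)=\sup_{y\ne0}\log\frac{g(y)}{h(y)}-\inf_{y\ne0}\log\frac{g(y)}{h(y)}.
\]
Thus $\Delta$ is the largest disagreement about the logarithm of the relative cost of two allocations.

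As in \cite{PKB22}, masking costs $\sum_k(\gamma_k-1)^2$. Suppose this cost is known to be at most $V\in[0,\infty]$. Given the dataset $\D=\{(u_k,\beta_k)\}_{k=1}^K$, the adversary's set-valued estimate $\G(\D,V)$ consists of all $g\in\G$ such that
\[
\beta_k\text{ is $g$-optimal for }u_k\ \ \forall k,\qquad \sum_k(g(\beta_k)-1)^2\le V.
\]

\begin{definition}
The {\em ambiguity} of a deterministic, possibly adaptive, probing rule is the supremum of the $\Delta$-diameter of $\G(\D,V)$ over the datasets it can produce. Its infimum over rules with $K$ probes is $A_m(K,V)$.
\end{definition}

The best error that a deterministic point estimate can guarantee lies between $A_m/2$ and $A_m$. Every choice of thresholds with cost at most $V$ is allowed, including the margin-based choice of \cite{PKB22}.

\subsection{Adversarial IRL with Cobb--Douglas Probes}
For $s\in\Sp$ with $s\gg0$, the Cobb--Douglas probe is $u_s(\beta)=\prod_j\beta_j^{s_j^2}$. Call $s\in\Sp$ a {\em signature} of $g$ at $y\gg0$ if
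\[
g(z)\ge g(y)\sum_j s_j^2\,z_j/y_j\qquad\text{for all }z\in\R^m_+ .
\]
For smooth $g$, the number $s_j^2$ is the share of the budget spent on resource $j$. For $s,t\in\Sp$ at angle $\theta$, put
\[
\ell(s,t)=-\log\ip st=\log\sec\theta\ \ge\ \theta^2/2 .
\]

\begin{lemma}\label{lem:sig}
Let $g,h\in\G$ and $\phi=\log(g/h)$.\\
(a) $g$ has a signature at every $y\gg0$.\\
(b) If $\beta$ is $g$-optimal for $u_s$, then $\beta\gg0$ and $s$ is a signature of $g$ at $\beta$.\\
(c) If $s$ is a signature of $g$ at $y$ and $t$ is a signature of $h$ at $z$, then $\phi(y)-\phi(z)\le2\ell(s,t)$.
\end{lemma}
{\em Proof.} (a) A subgradient $q$ at $y$ satisfies $q\ge0$, $\ip qy=g(y)$ and $\ip q\cdot\le g$. Take $s_j^2=q_jy_j/g(y)$. (b) Since $u_s$ vanishes on the boundary, $\beta\gg0$. The first-order condition gives $\sum_js_j^2z_j/\beta_j\le1$ when $g(z)\le g(\beta)$. Now rescale $z$. (c) By Cauchy--Schwarz,
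\begin{equation}\label{eq:cs}
\frac{g(z)}{g(y)}\frac{h(y)}{h(z)}\ge\sum_js_j^2\frac{z_j}{y_j}\ \sum_jt_j^2\frac{y_j}{z_j}\ge\ip st^2.\quad\blacksquare
\end{equation}

So two nearby probes determine the ratio of their secret thresholds up to the {\em square} of their angle. Such comparisons can be chained. For finite $P\subset\Sp$ and $x,y\in\Sp$, let $\rho_P(x,y)$ be the least total $\ell$-cost of a chain of hops from $x$ to $y$ whose intermediate points, if any, lie in $P$. Let $D(P)=\sup_{x,y\in\Sp}\rho_P(x,y)$.

\begin{theorem}[Optimal IRL under Masking]\label{th:exact}
For all $m\ge2$ and $K\ge1$,
\begin{equation}\label{eq:exact}
A_m(K,\infty)=2\inf_{P\subset\Sp,\ \#P\le K}D(P).
\end{equation}
If the points of $P$ are strictly positive, the probes $\{u_s\}_{s\in P}$ have ambiguity exactly $2D(P)$ at $V=\infty$. For two resources,
\begin{equation}\label{eq:two}
A_2(K,\infty)=2(K+1)\log\sec\frac{\pi}{2(K+1)}\sim\frac{\pi^2}{4K}.
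\end{equation}
\end{theorem}
Hence neither adaptivity nor any other family of probes improves on Cobb--Douglas probes fixed in advance.

\section{A Critical Dimension for I-IRL}\label{sec:main}
Theorem~\ref{th:exact} suggests that the adversary should arrange its probes as a network of short hops. We now determine how many probes such a network consumes.

\subsection{Main Result. Probes, Violation and Ambiguity}
\begin{theorem}[Value of Threshold Masking]\label{th:main}
For all $K\ge K_0(m)$ and $V\in[0,\infty]$,
\[
A_m(K,V)\asymp K^{-2/(m-1)}\,\Gamma_m(K,V),
\]
where
\[
\Gamma_m(K,V)=\begin{cases}
\min\{K,\ 1+(VK^4)^{1/3}\}, & m=2,\\
\log^2\big(2+\min\{K,\ VK^2\}\big), & m=3,\\
1, & m\ge4.
\end{cases}
\]
The upper bounds are attained by non-adaptive Cobb--Douglas probes.
\end{theorem}

\noindent{\em Discussion.}
The factor $\Gamma_m$ is what the decision maker buys with violation $V$. Violation beyond $1/K$ never changes its order. Consider an adversary who wants ambiguity $\varepsilon$. For $m=2$, masking raises the required number of probes from order $\varepsilon^{-1/2}$ to $\varepsilon^{-1}$. For $m=3$, it raises it from $\varepsilon^{-1}$ to $\varepsilon^{-1}\log^2(1/\varepsilon)$. For $m\ge4$ the order stays $\varepsilon^{-(m-1)/2}$, however large the violation.

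The transition can be seen by counting. Without masking, a net of mesh $\delta$ gives ambiguity of order $\delta^2$ from $\delta^{-d}$ probes. With masking, the net must also be linked by a tree. At height $i$ a dyadic tree has about $(2^i\delta)^{-d}$ edges of length $2^i\delta$. Crossing such an edge at cost $\delta^2$ takes $4^i$ hops. So height $i$ uses about $2^{(2-d)i}\delta^{-d}$ probes. The top of the tree dominates when $d=1$, the net dominates when $d\ge3$, and all heights contribute equally when $d=2$. The main work in the lower bound is to show that no other arrangement does better when $d=2$.

\subsection{Gain from Masking in High Dimension}
Theorem~\ref{th:main} leaves room for a constant gain that grows with $m$. The next result rules this out.

\begin{theorem}[Vanishing Gain]\label{th:high}
For $m\ge4$ and $d=m-1$,
\[
\limsup_{K\to\infty}\frac{A_m(K,\infty)}{A_m(K,0)}\le\Big(1+\frac2d\Big)(96d)^{2/d}.
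\]
The right side is less than $73$, and it is $1+O(\frac{\log m}{m})$ as $m\to\infty$.
\end{theorem}

\subsection{Sample Complexity for Randomized IRL}
The lower bounds above all come from the naive responses of a single budget, the Euclidean norm. Randomizing the probes therefore cannot shrink the worst-case set-valued estimate. It can, however, improve a point estimate $\hat g\in\G$. Define
\[
R_m(K)=\inf\sup\E\,\Delta(\hat g,g).
\]
The infimum is over randomized adaptive adversaries with $K$ probes. The supremum is over $g\in\G$, fixed before play, and over all threshold masking rules. Let $R_m^0(K)$ be the same quantity for naive responses.

\begin{theorem}[Randomized IRL]\label{th:random}
For $K\ge K_0(m)$, we have $R^0_m(K)\asymp K^{-2/(m-1)}$ and
\[
R_m(K)\asymp\begin{cases}
K^{-3/2}, & m=2,\\
K^{-1}(\log\log K)^2, & m=3,\\
K^{-2/(m-1)}, & m\ge4.
\end{cases}
\]
The upper bounds hold even if the decision maker sees all probes before responding. The lower bounds use rules that depend only on the current probe.
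\end{theorem}

At $m=3$, random errors cancel along long edges of the tree. On edges with fewer than about $\log K$ hops, cancellation fails somewhere, because there are so many edges. These edges occupy about $\log\log K$ heights, and that number takes the place of $\log K$ in Theorem~\ref{th:main}.

\section{Example. Unmasking a Beam Allocation Radar}\label{sec:example}
In the beam allocation model of \cite{PKB23}, a radar divides its beam among $m$ targets. It maximizes a Cobb--Douglas utility, whose exponents are set by the targets' maneuvers, subject to a bound on a norm of the intensity vector. Suppose the adversary can choose the exponents freely and knows only that the budget lies in $\G$.

{\em Two targets.} Take $K=100$ probes at angles $k\pi/202$. Against a naive radar, Lemma~\ref{lem:sig} bounds the ambiguity by $4\log\sec(\pi/202)\approx0.00048$. Against a masking radar these probes are optimal, and \eqref{eq:two} gives ambiguity about $0.024$. Returning to $0.00048$ takes about $5100$ probes.

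{\em Six targets.} This is the dimension used in the experiment of \cite{PKB22}. Suppose first that the probes are spread evenly, so that their pairwise angles are at least $\delta\asymp K^{-1/5}$ and two of them are at angle at least $1$. A hop of angle $\theta$ between probes costs at least $\delta\theta/2$. By Theorem~\ref{th:exact}, masking leaves ambiguity at least $\delta$, far above the unmasked order $K^{-2/5}$. So masking works well against this adversary. By Theorem~\ref{th:main}, an adversary who places the same number of probes along a tree recovers the order $K^{-2/5}$.

\section{Conclusion and Extensions}
Against an adversary who designs its probes, the value of threshold masking depends on the number of resources. The gain is polynomial in $K$ for two resources, logarithmic or doubly logarithmic for three, and bounded for four or more. In the last case, a decision maker who wants to change the adversary's rate must give responses that are not optimal at any threshold.

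These are worst-case statements over convex homogeneous budgets. The upper bounds need access to Cobb--Douglas probes, and the lower bounds cover all quasi-concave probes. We have not treated budgets whose level sets change shape, noisy observations, or the dependence of $R_m$ on $V$. It would also be interesting to find the sharp constant in $A_3(K,\infty)$.

\section{Appendix}
\subsection{Proof of Theorem~\ref{th:exact}}
\begin{lemma}\label{lem:normal}
Let $g\in\G$ be differentiable at $x\ne0$ with gradient $q$. Then $x$ is $g$-optimal for a probe $u$ if and only if it maximizes $u$ on $\{y\ge0:\ip qy\le\ip qx\}$. If $g^2$ is strictly convex, the response at each threshold is unique.
\end{lemma}
{\em Proof.} The half-space contains $\{g\le g(x)\}$, which gives one direction. Conversely, let $y$ lie in the half-space with $u(y)>u(x)$. Since $\ip qx=g(x)>0$, we may shrink $y$ slightly so that $\ip qy<\ip qx$. Points of the segment $(x,y]$ near $x$ then have $g<g(x)$ and $u\ge u(x)$. Adding a small positive vector shows that $x$ is not $g$-optimal. The same last step, applied to the midpoint of two responses, gives uniqueness. $\blacksquare$

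The {\em Euclidean dataset} of a deterministic rule is the one produced by the naive responses of the budget $g_0=|\cdot|$. Its responses lie in $\Sp$.

\begin{lemma}\label{lem:afriat}
Let $P$ be the set of responses in a Euclidean dataset $\D$, and let $Z$ be a finite set with $P\subset Z\subset\Sp$. Suppose $a:Z\to\R$ satisfies $|a(z)-a(z')|\le\ell(z,z')$. Then there are $g^\pm\in\G(\D,\infty)$ with $g^\pm=e^{\pm a}$ on $Z$. In particular, $\Delta(g^+,g^-)\ge2(\max a-\min a)$.
\end{lemma}
{\em Proof.} Put
\[
g^\pm(y)=\max\Big\{e^{-\max|a|}|y|,\ \max_{z\in Z}e^{\pm a(z)}\ip zy\Big\}.
\]
These are budgets, and the hypothesis gives $g^\pm=e^{\pm a}$ on $Z$. If $g^\pm(y)\le g^\pm(\beta_k)$, then $\ip{\beta_k}y\le1$. So $u_k(y)\le u_k(\beta_k)$ by Lemma~\ref{lem:normal} applied to $g_0$. $\blacksquare$

{\bf Lower bound.} Fix a rule, and let $P$ be the responses in its Euclidean dataset. Given $x,y\in\Sp$ and $T<\infty$, put $Z=P\cup\{x,y\}$. Let $a$ be the minimum of $T$ and the shortest-path distance from $x$ in the complete graph on $Z$ with weights $\ell$. Lemma~\ref{lem:afriat} gives ambiguity at least $2\min\{T,\rho_P(x,y)\}$, and hence at least $2D(P)$. The naive Euclidean response to $u_s$ is $s$, so this applies to the probes $\{u_s\}_{s\in P}$ with the same $P$.

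{\bf Upper bound.} Use the probes $\{u_s\}_{s\in P}$, with responses $\beta_s$. Let $g,h\in\G(\D,\infty)$, $\phi=\log(g/h)$ and $y,z\gg0$. Choose a signature $s$ of $g$ at $y$, a signature $t$ of $h$ at $z$, and a cheapest chain $s,p_1,\dots,p_r,t$. Each $p_i$ is a signature of both budgets at $\beta_{p_i}$. Summing Lemma~\ref{lem:sig}(c) along $y,\beta_{p_1},\dots,\beta_{p_r},z$ gives $\phi(y)-\phi(z)\le2D(P)$. Budgets are continuous, so $\Delta(g,h)\le2D(P)$.

Suppose $P$ has boundary points and $D(P)<\infty$. Cheapest chains have at most $K+1$ hops, each with inner product at least $e^{-D(P)}$. So $P$ can be moved into the open orthant with an arbitrarily small increase of $D(P)$. This proves \eqref{eq:exact}.

{\bf Two resources.} A cheapest chain from $(1,0)$ to $(0,1)$ has at most $K+1$ hops, of total angle at least $\pi/2$. Since $\log\sec$ is convex and increasing, $D(P)\ge(K+1)\log\sec\frac{\pi}{2(K+1)}$. The points at angles $\frac{k\pi}{2(K+1)}$, $1\le k\le K$, attain this bound. $\blacksquare$

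\subsection{Proof of Theorem~\ref{th:main}. Upper Bounds}\label{app:upper}
{\bf The tree.} Let $\delta=2^{-J}$ with $m\delta^2\le1$. For $0\le i\le J$, the set $X_i$ of nodes at height $i$ consists of the $x\in(0,1]^m$ with $\max_jx_j=1$ whose coordinates are multiples of $2^i\delta$. Then $\#X_i\le m(2^i\delta)^{-d}$, and $X_J$ is a single root. The parent $x'$ of $x\in X_i$ is obtained by rounding each coordinate up to a multiple of $2^{i+1}\delta$.

Attach to $x$ the vector $s=x/|x|$ and the shares $w=(s_j^2)_j$. Since $x\le x'\le2x$, we have $s_j/s'_j\in[\frac12,2]$. Also $|s-s'|\le|x-x'|\le\sqrt m\,2^i\delta$. Hence
\begin{equation}\label{eq:edge}
\sum_j\frac{(w_j-w_j')^2}{\min(w_j,w_j')}\le9|s-s'|^2\le\Lambda_i:=9m4^i\delta^2 .
\end{equation}
Given $t\in\Sp$, round $t/\max_jt_j$ up to positive multiples of $\delta$. This gives a leaf with $|s-t|^2\le m\delta^2$, and therefore
\begin{equation}\label{eq:net}
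\ell(s,t)=-\log(1-|s-t|^2/2)\le m\delta^2 .
\end{equation}

{\bf Crossing an edge.} Identify a positive probability vector $w$ with the probe $u_{\sqrt w}$. Let
\[
F_g(w)=\max\{\ip w{\log\beta}:g(\beta)\le1\},
\]
with unique maximizer $b(w)$. Any response $\beta$ to $w$ is a multiple of $b(w)$, and
\begin{equation}\label{eq:level}
\log g(\beta)=\ip w{\log\beta}-F_g(w).
\end{equation}
On an edge from a parent $w'$ to a child $w$ at height $i$, put $w^t=w'+t(w-w')$ and $\psi(t)=\ip{w-w'}{\log b(w^t)}$. The coordinates of $w-w'$ sum to zero. So $\psi(t)$ can be computed from the response to $w^t$, {\em whatever the threshold}. Moreover, $\psi(t)$ is a subgradient of the convex function $t\mapsto F_g(w^t)$. Thus $\psi$ is nondecreasing and $\int_0^1\psi=F_g(w)-F_g(w')$.

For positive probability vectors $v,v'$, Lemma~\ref{lem:sig}(b) gives $\sum_jv_jb_j(v')/b_j(v)\le1$. Jensen's inequality with weights $v'$ turns this into
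\[
\ip{v'}{\log b(v')-\log b(v)}\le\ip{v'}{\log v'-\log v}.
\]
Adding the same inequality with $v,v'$ exchanged yields
\[
\ip{v'-v}{\log b(v')-\log b(v)}\le\sum_j\frac{(v_j-v_j')^2}{\min(v_j,v_j')}.
\]
Applied to two points of the edge and combined with \eqref{eq:edge}, this shows that $\psi$ is $\Lambda_i$-Lipschitz.

Split $[0,1]$ into $n_i$ equal intervals, probe one point in each, and average the values of $\psi$. The result estimates $F_g(w)-F_g(w')$. Each interval contributes an error of at most $\Lambda_i/n_i^2$, so the total error is at most $\Lambda_i/n_i$.

{\bf The design.} Fix $L\le J$. Probe every leaf, and place $n_i$ probes on each edge whose child has height $i<L$. The number of probes is at most
\begin{equation}\label{eq:count}
m\delta^{-d}\Big(1+\sum_{i<L}2^{-id}n_i\Big).
\end{equation}
Let $g,h\in\G(\D,V)$ and $\phi=\log(g/h)$. By \eqref{eq:net} and Lemma~\ref{lem:sig}, $\Delta(g,h)$ exceeds the oscillation of $\phi$ over the leaf responses by at most $4m\delta^2$. At a leaf, \eqref{eq:level} gives $\phi(\beta)=F_h(w)-F_g(w)$.

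Call the leaves below a node of height $L$ a {\em block}. The edge estimates are valid for both budgets, so $\phi$ varies by at most $4\sum_{i<L}\Lambda_i/n_i$ within a block. If $L=J$ there is only one block. Otherwise, each block has at least $2^{Ld}$ leaves, and one of them satisfies
\[
(g(\beta)-1)^2+(h(\beta)-1)^2\le2V2^{-Ld}.
\]
There $|\phi(\beta)|\le4\sqrt{V2^{-Ld}}$, provided $V2^{-Ld}\le1/8$. Altogether,
\begin{equation}\label{eq:det}
\Delta(g,h)\lesssim\delta^2\Big(1+\sum_{i<L}\frac{4^i}{n_i}\Big)+\mathbf 1_{\{L<J\}}\sqrt{V2^{-Ld}} .
\end{equation}
In the choices below, the last term is $\lesssim1/K$ whenever it is present, so the proviso holds for large $K$.

{\em Case $d\ge3$.} Take $L=J$ and $n_i=6^i$. The sums in \eqref{eq:count} and \eqref{eq:det} are both bounded. So we can take $\delta\asymp K^{-1/d}$, and $\Delta\lesssim K^{-2/d}$.

{\em Case $d=2$.} Let $L_0=\lceil\log_4(2+\min\{K,VK^2\})\rceil$. Take $n_i=4^i$, the largest $J$ with $3\cdot4^J(1+L_0)\le K$, and $L=\min\{L_0,J\}$. Then $\delta^2\asymp L_0/K$. If $L<J$, then $4^{L_0}<K$, which forces $4^L\ge VK^2$. So \eqref{eq:det} gives $\Delta\lesssim L_0^2/K$.

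{\em Case $d=1$.} Take $n_i=\lceil2^i(0.9)^{L-i}\rceil$. The sum in \eqref{eq:count} is at most $11$, so we can take $\delta\asymp1/K$. The sum in \eqref{eq:det} is at most $2^L\sum_{i<L}1.8^{i-L}\lesssim2^L$. Let $L$ be the least nonnegative integer with $8^L\ge VK^4$, capped at $J$. Then $\Delta\lesssim2^LK^{-2}\lesssim K^{-2}\Gamma_2(K,V)$. $\blacksquare$

\subsection{Proof of Theorem~\ref{th:main}. Lower Bounds}
{\bf Perturbed Euclidean budgets.} Let $Q=[0,1]^d$. Call $f\in C^1(\R^d)$ {\em admissible} if $f(0)=0$ and $\nabla f$ is $1$-Lipschitz and vanishes outside the interior of $Q$. Put $\xi(y)=(y_j/y_m-1)_{j\le d}$ and
\[
g_f(y)=|y|\,e^{\kappa f(\xi(y))}.
\]
The function $f\circ\xi$ is locally constant off the cone $\xi^{-1}(Q)$. We extend it by continuity to $y_m=0$, and read $\nabla f(\xi(y))$ as $0$ there.

Fix $\kappa=\kappa(m)>0$ small. The function $g_f^2-|\cdot|^2$ is homogeneous of degree two, and its gradient has Lipschitz constant $\lesssim\kappa$. So $g_f^2$ is strictly convex, and $g_f$ is convex by homogeneity. The gradient of $g_f$ is a positive multiple of $y/|y|+\kappa|y|\nabla(f\circ\xi)(y)$. It is nonnegative, because the second term has size $\lesssim\kappa$ and vanishes off the cone, while $y_j/|y|\ge1/(2\sqrt m)$ on the cone. Thus $g_f\in\G$, and Lemma~\ref{lem:normal} gives:

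\smallskip
\noindent($*$) {\em Whether $y$ is $g_f$-optimal for a given probe depends on $f$ only through $\nabla f(\xi(y))$.}
\smallskip

We therefore need tall functions with prescribed critical points. Put $\omega_1(n)=1/n$ and $\omega_2(n)=\log^2(n+1)/n$. In the next two lemmas, the cost of a chain is the sum of its squared Euclidean hop lengths.

\begin{lemma}\label{lem:hops}
Let $d\in\{1,2\}$ and $n\ge1$, and let $T$ be a set of at most $n$ interior points of $Q$. Let $U(\xi)$ be the least cost of a chain from $\xi$ to $\partial Q$ with intermediate points in $T$. Then $\max_QU\ge1/(8n)$ and $\max_QU\gtrsim\omega_d(n)$.
\end{lemma}
{\em Proof.} A cheapest chain from the center has at most $n+1$ hops and length at least $1/2$. It costs at least $1/(4n+4)\ge1/(8n)$. It remains to treat $d=2$ and large $n$.

Let $q=\lceil\sqrt n\rceil$, and add to $T$ the $q^2$ centers of a regular grid of squares. This can only decrease $U$. Join each point of the enlarged set to its successor on a cheapest chain. We obtain a forest rooted in $\partial Q$ with at most $5n$ edges. Let edge $e$ have length $l_e$, and let $\mu_e$ be the fraction of grid points whose path uses it. Averaging $U$ over the grid and applying Cauchy--Schwarz gives
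\begin{equation}\label{eq:flow}
\max U\ge\sum_e\mu_el_e^2\ge\frac1{5n}\Big(\sum_e\sqrt{\mu_e}\,l_e\Big)^2 .
\end{equation}
The last sum is a critical branched transport cost, as in \cite{Bet20}. Put $\Phi(t)=\sum_{\mu_e>t}l_e$ and $\Psi(t)=\sum_{\mu_e\le t}\mu_el_e$. We claim that
\begin{equation}\label{eq:scale}
\sqrt t\,\Phi(t)+\frac{\Psi(t)}{\sqrt t}\ge\frac1{600}\quad\text{for }(300/q)^2\le t\le1 .
\end{equation}
We may assume $\sqrt t\,\Phi(t)\le1$. Let $\Sigma$ be the union of $\partial Q$ and the edges with $\mu_e>t$. The loads $\mu_e$ do not decrease along a path. Hence $\Sigma$ is connected, and $\Psi(t)$ is at least the mean distance from a grid point to $\Sigma$. The length of $\Sigma$ is at most $\lambda=5/\sqrt t$.

Let $r=\sqrt t/300$, so that $rq\ge1$. A closed walk of length at most $2\lambda$ traverses $\Sigma$. So the $r$-neighborhood of $\Sigma$ is covered by at most $\lambda/r+1$ discs of radius $2r$. Each disc contains at most $(4rq+1)^2\le25r^2q^2$ grid points. The fraction of grid points in the neighborhood is thus at most $25(\lambda r+r^2)<1/2$. This gives $\Psi(t)\ge r/2$ and proves \eqref{eq:scale}.

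Integrate the left side of \eqref{eq:scale} against $dt/t$ over $(0,\infty)$. Edge $e$ contributes exactly $4\sqrt{\mu_e}\,l_e$. Therefore
\[
4\sum_e\sqrt{\mu_e}\,l_e\ge\frac1{600}\log\frac{q^2}{300^2},
\]
and \eqref{eq:flow} completes the proof. $\blacksquare$

For Theorem~\ref{th:random} we need functions that are flat near the prescribed points. Divide $Q$ into $(12n)^d$ equal closed cubes, called {\em pixels}.

\begin{lemma}\label{lem:fool}
Let $d\in\{1,2\}$. There is $c_0>0$ such that, for every $n$ and every list of $n$ pixels, some admissible $f$ vanishes outside $Q$, has zero gradient on the listed pixels, and has $\max|f|=c_0\omega_d(n)$.
\end{lemma}
{\em Proof.} Apply Lemma~\ref{lem:hops} to the centers of the listed pixels, and let $\xi^*$ maximize $U$. Let $O$ be the complement of the interior of $Q$. Let $E$ be the union of $O$, the listed pixels and $\{\xi^*\}$. For $\xi\in E$, let $f_0(\xi)$ be the infimal cost of a chain in $E$ from $\xi$ to $O$. Then $f_0$ is bounded, vanishes on $O$, and satisfies
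\begin{equation}\label{eq:whit}
|f_0(\xi)-f_0(\xi')|\le|\xi-\xi'|^2\qquad(\xi,\xi'\in E).
\end{equation}

Take any such chain from $\xi^*$. Cut it where it first meets $\partial Q$, and start it at its last remaining visit to $\xi^*$. Assign each intermediate point to a listed pixel containing it. Whenever a hop enters a pixel, skip to the hop that leaves that pixel for the last time. At most $n+1$ hops remain. Moving their intermediate endpoints to the pixel centers produces a chain as in Lemma~\ref{lem:hops}, and lengthens each hop by at most $\sqrt2/(12n)$. Hence
\[
U(\xi^*)\le2f_0(\xi^*)+\frac{4(n+1)}{144n^2}\le2f_0(\xi^*)+\frac{U(\xi^*)}2,
\]
so $f_0(\xi^*)\gtrsim\omega_d(n)$.

By Whitney's extension theorem \cite[Ch.~VI]{Ste70}, a bounded function on a closed set $E\subset\R^d$ satisfying \eqref{eq:whit} has a $C^1$ extension to $\R^d$ whose gradient vanishes on $E$ and is Lipschitz. The Lipschitz constant depends only on $d$ and the bound, which here is at most $1$. Multiplying the extension by a suitable constant gives $f$. $\blacksquare$

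{\bf Completing the proof.} Fix a rule and its Euclidean dataset. Divide $Q$ into $\nu^d$ equal {\em cells}. We transplant a function $f$ to the cell with lower corner $\xi_0$ as $\nu^{-2}f(\nu(\xi-\xi_0))$. This preserves the Lipschitz constant of the gradient.

First take the least $\nu$ with $\nu^d>K$. Some cell has no point $\xi(\beta_k)$ in its interior. Transplant a fixed admissible bump, vanishing outside $Q$, to that cell. By ($*$), the resulting budget lies in $\G(\D,0)$, as does $g_0$. So $A_m(K,V)\gtrsim K^{-2/d}$ for all $m$ and $V$. This settles $m\ge4$.

Now let $d\le2$, $1\le n\le K$ and $\nu=\lceil(K/n)^{1/d}\rceil$. Some cell has $\xi(\beta_k)$ in its interior for at most $n$ indices $k$. Transplanting Lemma~\ref{lem:fool} gives a function $f$ on that cell with $\nabla f(\xi(\beta_k))=0$ for all $k$, and with height $H=c_0\nu^{-2}\omega_d(n)$. For $\lambda\in[0,1]$, every $\beta_k$ is $g_{\lambda f}$-optimal by ($*$). The violation is $\lesssim n\lambda^2H^2$, and $\Delta(g_{\lambda f},g_0)\ge\kappa\lambda H$. Optimizing $\lambda$ gives
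\[
A_m(K,V)\gtrsim\min\Big\{(n/K)^{2/d}\omega_d(n),\ \sqrt{V/n}\Big\}.
\]
For $d=1$, take $n=\lfloor\min\{K,(VK^4)^{1/3}\}\rfloor$. The minimum is then $n/K^2$. For $d=2$, put $W=\min\{K,VK^2\}$ and $n=\lfloor\sqrt W\rfloor$. The first term is $\gtrsim K^{-1}\log^2(2+W)$, and so is the second, which is at least $W^{1/4}/K$. If either choice gives $n=0$, then $\Gamma_m\asymp1$ and the previous paragraph suffices. $\blacksquare$

\subsection{Proof of Theorem~\ref{th:high}}
Let $r(N)$ be the least angular radius of $N$ equal caps covering $\Sp$. Their centers can be taken in $\Sp$, by passing to absolute values of the coordinates. The asymptotic formula for thinnest coverings of a Jordan measurable subset of a Riemannian manifold \cite{Gru93} shows that $N^{1/d}r(N)$ converges to a finite positive limit.

{\bf Without masking.} Choose $C=C(m)$ such that, for every $r$, each subset of $\Sp$ of angular diameter at most $2r$ is covered by $C$ caps of radius $r$. Let $P$ be the responses in a Euclidean dataset, and let $r<r(K+C)$. The points at angle more than $r$ from $P$ cannot be covered by $C$ such caps. So two of them, $x$ and $y$, are at angle more than $2r$.

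Apply Lemma~\ref{lem:afriat} with $a=0$ on $P$ and $a(y)=-a(x)=r^2/2$. Its hypothesis holds because $\ell\ge\theta^2/2$. Both budgets have zero violation, so
\[
A_m(K,0)\ge2r(K+C)^2 .
\]

{\bf With masking.} Let $N=\lfloor(K-1)/(96d)\rfloor$ and $N_i=\lceil8^{-i}N\rceil$. Let $I$ be the first index with $N_I=1$, and let $P_i$ be the centers of an optimal covering by $N_i$ caps. For $i<I$, join each point of $P_i$ to a nearest point of $P_{i+1}$ by a geodesic arc, divided into $12d\cdot6^i$ equal hops. The set $P$ of all points used satisfies
\[
\#P\le1+\sum_{i<I}2N8^{-i}\cdot12d\cdot6^i\le1+96dN\le K.
\]
Any point of $\Sp$ can hop to $P_0$ and then follow the arcs to $P_I$. Since $\log\sec\theta\le\theta^2$ on $[0,\pi/4]$,
\[
D(P)\le2\log\sec r(N)+\frac{2}{12d}\sum_{i<I}6^{-i}r(N_{i+1})^2 .
\]
As $K\to\infty$, the ratio $r(N_{i+1})^2/r(N)^2$ tends to $8^{2(i+1)/d}\le4^{i+1}$, and it is $\lesssim4^{i+1}$ uniformly. We have $\sum_{i\ge0}4^{i+1}6^{-i}=12$. Dominated convergence gives $D(P)\le(1+2/d+o(1))\,r(N)^2$. The theorem follows from \eqref{eq:exact} and $r(N)^2/r(K+C)^2\to(96d)^{2/d}$. $\blacksquare$

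\subsection{Proof of Theorem~\ref{th:random}}
{\bf Upper bounds.} The bounds for $R_m^0$, and for $R_m$ with $m\ge4$, follow from Theorem~\ref{th:main}. Otherwise use the design of Sec.\,\ref{app:upper} with $L=J$, choosing each quadrature point independently and uniformly in its interval. Summing the edge estimates from the root gives, at each leaf $w$, an estimate $\hat F(w)$ of $F_g(w)-F_g(\mathrm{root})$. Let $\epsilon$ be the largest error over the leaves. With $\beta$ denoting the response at leaf $w$, output
\[
\hat g(y)=\max_{\text{leaves}}\ e^{\ip w{\log\beta}-\hat F(w)}\sum_jw_jy_j/\beta_j .
\]
This budget does not depend on the thresholds. By \eqref{eq:level}, it agrees, up to a constant factor and a factor in $[e^{-\epsilon},e^\epsilon]$, with $\max_{\text{leaves}}g(\beta)\sum_jw_jy_j/\beta_j$. That maximum is at most $g(y)$ by Lemma~\ref{lem:sig}(b). It is at least $e^{-2m\delta^2}g(y)$: apply \eqref{eq:net} to a signature of $g$ at $y$, and use Cauchy--Schwarz as in \eqref{eq:cs}. Hence $\Delta(\hat g,g)\le2\epsilon+2m\delta^2$.

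The error on an edge at height $i$ is a sum of $n_i$ independent centered terms, each bounded by $\Lambda_i/n_i^2$. Hoeffding's inequality and a union bound at each height give
\begin{equation}\label{eq:rand}
\E\epsilon\lesssim\delta^2\sum_{i<J}4^i\min\Big\{\frac1{n_i},\ \frac{\sqrt{\log(2\#X_i)}}{n_i^{3/2}}\Big\}.
\end{equation}

For $d=1$, take $n_i=\lceil2^i(0.9)^{J-i}\rceil$ and $\delta\asymp1/K$ as before. The sum in \eqref{eq:rand} is
\[
\lesssim2^{J/2}\sum_{j\ge1}\sqrt j\,(2\cdot0.9^3)^{-j/2}\lesssim\delta^{-1/2}.
\]
So $\E\epsilon\lesssim K^{-3/2}$.

For $d=2$, let $I=\lceil\log_4\log K\rceil$. Take $n_i=4^i$ for $i\le I$ and $n_i=4^I3^{i-I}$ for $i>I$. By \eqref{eq:count} we can take $\delta^2\asymp I/K$. In \eqref{eq:rand}, each term with $i\le I$ is at most $1$. Each later term is $\lesssim2^{-I}\sqrt{\log K}\,(4/3^{3/2})^{i-I}$, and these have a bounded sum. So $\E\epsilon\lesssim I^2/K$.

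{\bf Lower bounds. Local response rules.} Divide $Q$ into $N=\nu^d$ cells $C_i$. Let $f=\sum_if_i$, where the $f_i$ are independent random admissible functions with finitely many possible values, and $\nabla f_i$ vanishes outside the interior of $C_i$. Then $f$ is admissible, and the true budget is $g_f$. By conditioning on the adversary's random seed, it suffices to bound the mean error of a deterministic adversary.

Given a probe $u$, let $x$ be its naive Euclidean response. Say that $u$ {\em addresses} $C_i$ if $\xi(x)$ is interior to $C_i$. If no cell is addressed, respond with $x$, which is $g_f$-optimal by ($*$). If $C_i$ is addressed, use one of two rules.

{\em Naive rule.} Here each $f_i$ vanishes outside $C_i$. Respond with the naive response $y$ of $g_{f_i}$.

{\em Masking rule.} Respond with a $g_{f_i}$-optimal unit vector $y$, chosen as a function of $(u,f_i)$, and equal to $x$ when $\nabla f_i(\xi(x))=0$. Such a vector exists. Indeed, the response of $g_{f_i}$ is unique, hence continuous in the threshold by the maximum theorem, and its norm is comparable to the threshold.

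Under either rule, $\xi(y)$ is interior to $C_i$. Otherwise $y$ would be a $g_0$-optimal unit vector by ($*$), so $y=x$, a contradiction. In the interior of $C_i$ we have $\nabla f=\nabla f_i$, so $y$ is $g_f$-optimal. Under the naive rule every response also has $g_f=1$. So both rules are legitimate for $g_f$.

Each response is a function of the probe and of the addressed $f_i$ alone. Consequently, {\em given the dataset, the $f_i$ remain independent}. Each has its prior law conditioned on the responses to the probes that addressed it.

{\bf No masking, and $m\ge4$.} Take $N>K$ with $N\asymp K$. Let $f_i$ be a transplanted bump with a uniform random sign, and use the naive rule. Some cell is never addressed, and its sign remains uniform. Flipping this sign moves $g_f$ by $\gtrsim N^{-2/d}$ in $\Delta$. So $R_m\ge R_m^0\gtrsim K^{-2/d}$.

{\bf Case $m=2$.} Take $N=2K$ and use the masking rule. Let $\chi(t)=\int_0^t\max\{0,\min(v,1-v)\}\,dv$. Put $f_i(\xi)=\sigma_iN^{-2}\chi(N\xi-i+1)$ with uniform signs $\sigma_i$. Then
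\[
\log\frac{g_f(1,0)}{g_f(0,1)}=\frac{\kappa}{4N^2}\sum_i\sigma_i .
\]
Given the dataset, at least $K$ signs remain independent and uniform. So every estimate of the left side has mean error $\gtrsim\sqrt K/N^2\asymp K^{-3/2}$. The error of the estimate obtained from $\hat g$ is at most $\Delta(\hat g,g_f)$.

{\bf Case $m=3$.} Take $n=\lfloor\sqrt{\log K}\rfloor$ and $\nu=\lceil\sqrt{8K/n}\rceil$, and use the masking rule. There are $B=(12n)^{2n}=K^{o(1)}$ lists of $n$ pixels. With probability $1/2$ let $f_i=0$. Otherwise choose a list uniformly and transplant its function from Lemma~\ref{lem:fool} to $C_i$. The height of that function is
\[
H=c_0\nu^{-2}\omega_2(n)\asymp K^{-1}(\log\log K)^2 .
\]
Call a cell {\em quiet} if at most $n$ probes addressed it and each received its naive Euclidean response. At most $K/n\le N/8$ cells are addressed more than $n$ times. With probability at least $1/2$, at least $N/2$ cells have $f_i=0$. So with probability at least $1/2$, the dataset has at least $3N/8$ quiet cells.

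Fix such a dataset, and hence $\hat g$. In a quiet cell, at least two values of $f_i$ are consistent with it. One is $0$. The other is the function whose list of pixels covers the observed responses. Each has conditional probability at least $1/(2B)$.

Let $e_i$ be the oscillation of $\log(\hat g/g_{f_i})$ on $\xi^{-1}(C_i)$. It depends on $f$ only through $f_i$, and it is at most $\Delta(\hat g,g_f)$. By the triangle inequality, $e_i\ge\kappa H/2$ for at least one of the two values. Conditional independence gives
\[
\mathbb P\big(\Delta(\hat g,g_f)<\kappa H/2\ \big|\ \D\big)\le\Big(1-\frac1{2B}\Big)^{3N/8}.
\]
This tends to $0$, since $N/B\to\infty$. Therefore $R_3(K)\gtrsim H$. $\blacksquare$

\end{document}
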